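# On the limit problems of parametric hemivariational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the possible limits of the hemivariational inequalities $-\Delta u+\partial j_n(x,u)\ni f$ when the superpotentials $j_n$ are equi-Lipschitz in $u$ and tend uniformly to zero. Convergence means Kuratowski convergence of the sets of pairs $(u,f)$. For loads in $H^{-1}$, the limits are exactly the closed relations $b_-\le f+\Delta u\le b_+$, where $b_-\le0\le b_+$ are bounded Borel functions of $(x,u,\nabla u)$. For loads in $L^2$ the same holds with functions of $(x,u,\nabla u,D^2u)$, and continuous bounds occur if and only if both inequalities are degenerate elliptic. Every limit is attained with smooth superpotentials for which the solution sets of the homogeneous Dirichlet problem converge for every Hölder load. This shows what remains of a stability theorem of Bogdan and Kolumbán when their condition (C) is dropped for such superpotentials.

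*Key words and phrases.* Hemivariational inequalities, stability of solutions, homogenization, Kuratowski convergence, degenerate ellipticity.

## 1. Introduction

Bogdan and Kolumbán [4] gave conditions under which limits of solutions of parametric equilibrium problems solve a prescribed limit problem. In their application to hemivariational inequalities [4, Corollary 3.3], the parametric problems contain a term $\int_\Omega l_n(x;u,v-u)\,dx$, and the limit problem contains a term of the same form. The two are linked by an asymptotic inequality, called condition (C). We study what happens when no such link is assumed.

Let $\Omega\subset\mathbb R^N$ be bounded and open, with Lipschitz boundary. A *superpotential* is a function $j(x,y)$ on $\Omega\times\mathbb R$ that is measurable in $x$, Lipschitz in $y$ uniformly in $x$, and bounded at $y=0$. We denote by $j^0$ and $\partial j$ its Clarke derivative and gradient in $y$ (see [9]). Given superpotentials $j_n$ and a load $f$, consider the problem

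$(\mathrm{HVI})_n$ Find $u\in H^1(\Omega)$ such that
$$\int_\Omega\nabla u\cdot\nabla v\,dx+\int_\Omega j_n^0(x,u;v)\,dx\ge\langle f,v\rangle,\quad\text{for all }v\in H^1_0(\Omega).$$

We call $\zeta=f+\Delta u$ the *reaction* of the pair $(u,f)$. The inequality bounds $\zeta$ on a dense subspace of $L^1$. Hence it is equivalent to
$$\zeta\in L^\infty(\Omega),\qquad \zeta(x)\in\partial j_n(x,u(x))\quad\text{a.e.}\tag{1.1}$$

We say that $(j_n)$ is *vanishing* if the $j_n$ have a common Lipschitz constant in $y$ and $\sup|j_n|\to0$. Then the $j_n^0$ satisfy the growth condition of [4] uniformly, and the energies
$$E_n^f(u)=\int_\Omega\Big(\tfrac12|\nabla u|^2+j_n(x,u)\Big)dx-\langle f,u\rangle,\qquad u\in H_0^1(\Omega),$$
converge uniformly to the energy of the Poisson equation. Our question is:

(Q) Which problems are limits of $(\mathrm{HVI})_n$ for a vanishing sequence?

We answer it for loads converging in $H^{-1}$ and for loads converging in $L^2$. Although $j_n$ involves no derivative of $u$, the limit reaction can depend on $\nabla u$ in the first case, and also on $D^2u$ in the second. For example, with loads in $L^2$ and $\lambda\ge0$, the problem
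$$|\Delta u+f|\le\min\{1,\lambda|D^2u|\}\tag{1.2}$$
is a limit if and only if $\lambda\le1$. Here $|\cdot|$ is the Frobenius norm.

Earlier stability theorems impose hypotheses that keep the limit in the original class. See [2] for convex functions, [18] for Clarke gradients, and [4], [11] for hemivariational inequalities. Limits of gradients under uniform convergence in finite dimension are studied in [10].

Oscillating potentials are known to create many solutions [14] and to cause pinning [1], [12]. The closest results we know are those of Cesaroni, Dirr and Novaga [8], where a term $g(u/\varepsilon)$ in a heat equation gives a limit depending on the gradient, and of Pegden and Smart [15], where an integrality constraint for the lattice Laplacian gives a fully nonlinear limit. These works treat particular models. We ask for all limits, as Camar-Eddine and Seppecher [7] did for diffusion functionals. To our knowledge, neither such a description nor the appearance of second derivatives was known for equi-Lipschitz superpotentials.

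Section 2 answers (Q). Section 3 applies the answer to the inequalities of [4], to limits of second order, to minimum problems, and to reactions of bounded variation.

## 2. Main result

We use the separable Hilbert spaces
$$X_1=H^1(\Omega)\times H^{-1}(\Omega),\qquad X_2=H^1(\Omega)\times L^2(\Omega).$$
The *graph* $G_s(j)$ is the set of pairs $(u,f)\in X_s$ satisfying (1.1) with $j$ in place of $j_n$. Sets $G_n\subset X_s$ *converge* to $G$, in the sense of Kuratowski, if every point of $G$ is a norm limit of points of $G_n$, and every norm limit of points taken from a subsequence of $(G_n)$ lies in $G$. A limit is always closed.

Put $J^0u=u$, $J^1u=(u,\nabla u)$ and $J^2u=(u,\nabla u,D^2u)$.

**Definition 2.1.** A *law of order $s$* is a pair $b=(b_-,b_+)$ of bounded Borel functions of $x\in\Omega$ and of a jet $p$ of order $s$, with $b_-\le0\le b_+$. For $s\in\{1,2\}$, its graph $G_s[b]$ is the set of $(u,f)\in X_s$ whose reaction lies in $L^\infty$ and satisfies
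$$b_-(x,J^su(x))\le\zeta(x)\le b_+(x,J^su(x))\quad\text{a.e.}$$

For $s=2$ we have $\Delta u\in L^2$, so $u\in H^2_{\rm loc}$ and the definition makes sense. A law of lower order is also regarded as a law of order $s$.

**Theorem 2.2.** *Let $s\in\{1,2\}$.*

(a) *Every sequence of superpotentials with a common Lipschitz constant has a subsequence along which $G_s(j_n)$ converges. For each such limit there is a Borel set $K$ such that the limit equals*
$$\{(u,f)\in X_s:\ \zeta\in L^\infty,\ (x,J^su(x),\zeta(x))\in K\text{ a.e.}\}.\tag{2.1}$$

(b) *A set $G\subset X_s$ is the limit of $G_s(j_n)$ for some vanishing sequence if and only if it is closed and is the graph of a law of order $s$.*

(c) *In that case the vanishing sequence can be chosen in $C^\infty(\mathbb R^{N+1})$ and with the following property. If $(u,f)\in G$, $u\in H^1_0(\Omega)$ and $f$ is Hölder continuous on $\overline\Omega$, then $u$ is an $H^1$-limit of local minimizers of $E_n^f$ in $H^1_0(\Omega)$.*

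*Proof.* We use two standard facts.

(F1) If $u,v\in H^s_{\rm loc}$, then $J^su=J^sv$ a.e. on $\{u=v\}$.

(F2) For a bounded sequence in $L^\infty$, weak* convergence and weak or strong convergence in $H^{-1}$ are equivalent. The limit lies a.e. between the pointwise lower and upper limits.

*Step 1: proof of* (a). We follow the blow-up and covering scheme of [5]. A convergent subsequence exists because $X_s$ is separable [3, Theorem 1.1.7]. So assume that $G_s(j_n)\to G$, and let $\Lambda$ be the common Lipschitz constant. Reactions of points of $G$ are bounded by $\Lambda$.

Let $Q\Subset\Omega$ be an open dyadic cube of side $r\le1$. Write $\|\cdot\|$ for the norm of $L^2(Q)$, and $\|\cdot\|_{-1}$ for the norm dual to $\|\nabla\cdot\|$ on $H^1_0(Q)$. By Poincaré's inequality, $\|z\|\le r\|\nabla z\|$ on $H^1_0(Q)$ and $\|\omega\|_{-1}\le r\|\omega\|$. Set
$$\nu_Q(w,\omega)=|Q|^{-1/2}\big(r^{-s}\|w\|+r^{1-s}\|\nabla w\|+r^{-1}\|\omega\|_{-1}+\|\omega-\Delta w\|\big),$$
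where the last term, possibly infinite, is present only for $s=2$. Define
$$d_Q(w,\omega)=\limsup_n\ \inf\{\nu_Q(v-w,\eta-\omega):\ v\in H^1(Q),\ \eta\in\partial j_n(\cdot,v)\text{ a.e.}\}.$$
Measurable selections $\eta$ always exist, for instance $j_n^0(\cdot,v;1)$. The function $d_Q$ is 1-Lipschitz with respect to $\nu_Q$.

For almost every $x$, let $Q_k(x)$ be the open dyadic cube of side $2^{-k}$ containing $x$. Let $P_{x,p}$ be the polynomial of degree at most $s$ with jet $p$ at $x$. Put
$$\kappa(x,p,t)=\liminf_k d_{Q_k(x)}(P_{x,p},t),\qquad K=\{\kappa=0,\ |t|\le\Lambda\}.$$
On the remaining null set of points $x$, put $\kappa=|t|$. Then $\kappa$ is Borel, and it is 2-Lipschitz in $t$.

Let $(u,f)\in X_s$ have a bounded reaction $\zeta$. Lebesgue's theorem and the $L^2$-differentiability of Sobolev functions [17, Theorem 3.4.2] give
$$\nu_{Q_k(x)}\big(u-P_{x,J^su(x)},\zeta-\zeta(x)\big)\to0\quad\text{for a.e. }x.$$
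Therefore
$$\kappa(x,J^su(x),\zeta(x))=\liminf_k d_{Q_k(x)}(u,\zeta)\quad\text{a.e.}\tag{2.2}$$
If $(u,f)\in G$, then $d_Q(u,\zeta)=0$ for all $Q$, so $(u,f)$ belongs to the set (2.1).

Conversely, let $(u,f)$ belong to (2.1), and fix $0<\delta<1/2$. By (2.2), the maximal cubes with $d_Q(u,\zeta)<\delta^3$ cover almost all of $\Omega$. They are disjoint. Keep finitely many of them, $Q_i$ with sides $r_i$, covering $\Omega$ up to measure $\delta$. For large $n$ there are $v_i\in H^1(Q_i)$ and $\eta_i\in\partial j_n(\cdot,v_i)$ such that
$$\nu_{Q_i}(w_i,\omega_i)<\delta^3,\qquad w_i=v_i-u,\quad\omega_i=\eta_i-\zeta.$$

Choose $\chi_i\in C_c^\infty(Q_i;[0,1])$ equal to $1$ on the concentric cube $Q_i'$ of side $(1-\delta)r_i$, with $|D^k\chi_i|\le C(\delta r_i)^{-k}$ for $k=1,2$. Put $u_n=u+\sum\chi_iw_i$. Let $\zeta_n$ be a selection of $\partial j_n(\cdot,u_n)$ equal to $\eta_i$ on $Q_i'$, and let $f_n=\zeta_n-\Delta u_n$. Then
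$$\zeta_n-\zeta=\sum_i\chi_i\omega_i+R,$$
where $|R|\le4\Lambda$ and $R=0$ on $\bigcup Q_i'$. So $\|R\|_{L^2}\le C\sqrt\delta$. Also $\|u_n-u\|_{H^1}\le C\delta^2$, and for $\psi\in H^1_0(\Omega)$,
$$\Big|\sum_i\int\chi_i\omega_i\psi\Big|\le\sum_i\delta^3r_i|Q_i|^{1/2}\|\nabla(\chi_i\psi)\|_{L^2}\le C\delta^2\|\psi\|_{H^1}.$$
Hence $\|f_n-f\|_{H^{-1}}\le C\sqrt\delta$. If $s=2$, the identity
$$f_n-f=R+\sum_i\big(\chi_i(\omega_i-\Delta w_i)-2\nabla\chi_i\cdot\nabla w_i-w_i\Delta\chi_i\big)$$
gives $\|f_n-f\|_{L^2}\le C\sqrt\delta$. Since $\delta$ is arbitrary, the distance from $(u,f)$ to $G_s(j_n)$ tends to zero. Thus $(u,f)\in G$.

*Step 2: necessity in* (b). Suppose in addition that $\varepsilon_n=\sup|j_n|\to0$. We claim that for every cube $Q$ as above, polynomial $P$, $t\in\mathbb R$ and $\theta\in[0,1]$,
$$d_Q(P,0)=0,\qquad d_Q(P,\theta t)\le7\,d_Q(P,t).\tag{2.3}$$
Given this, each section $\{t:(x,p,t)\in K\}$ is a compact interval $[b_-(x,p),b_+(x,p)]$ containing $0$. For $t>0$ the set $\{b_+\ge t\}$ is a section of $K$, so $b_+$ is Borel, and likewise $b_-$. Hence $G=G_s[b]$.

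To prove (2.3), observe that for $z\in H^1_0(Q)$ with $\Delta z\in L^2$,
$$\nu_Q(z,\Delta z)\le3r^{-1}|Q|^{-1/2}\|\nabla z\|.\tag{2.4}$$
The minimizers used below exist by the direct method. By Fatou's lemma they satisfy the corresponding hemivariational inequality, and hence the corresponding inclusion.

Let $z$ minimize $\int_Q(\frac12|\nabla z|^2+j_n(x,P+z))$ on $H^1_0(Q)$. Then $\Delta z\in\partial j_n(\cdot,P+z)$ and $\|\nabla z\|^2\le4\varepsilon_n|Q|$. With (2.4), this gives $d_Q(P,0)=0$.

For the second assertion we may assume $t\ge0$, by symmetry. Let $v\in H^1(Q)$ and $\eta\in\partial j_n(\cdot,v)$. We truncate at $v$, as in the method of sub- and supersolutions:
$$\tilde j(x,\tau)=\begin{cases}j_n(x,v(x)+\tau)-j_n(x,v(x)),&\tau\le0,\\ \eta(x)\tau,&\tau>0.\end{cases}$$
For $\tau\le0$ we have $\partial\tilde j(x,\tau)\subset\partial j_n(x,v(x)+\tau)$. At $\tau=0$ this holds because the interval $\partial j_n(x,v(x))$ contains $\eta(x)$ and all limits of derivatives from the left.

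Let $z\in H^1_0(Q)$ minimize
$$\int_Q\Big(\tfrac12|\nabla z|^2+\tilde j(x,z)+((1-\theta)t-\eta)z\Big)dx.$$
Comparison with $\min\{z,0\}$ shows that $z\le0$. Therefore
$$\eta':=\eta-(1-\theta)t+\Delta z\in\partial j_n(\cdot,v+z).$$
Comparison with $0$, together with $\theta tz\le0$, gives
$$\tfrac12\|\nabla z\|^2\le2\varepsilon_n|Q|+\int_Q(\eta-t)z\,dx.$$
So $\|\nabla z\|\le2\|\eta-t\|_{-1}+2(\varepsilon_n|Q|)^{1/2}$. Since $\eta'-\theta t=\eta-t+\Delta z$, inequality (2.4) yields
$$\nu_Q(v+z-P,\eta'-\theta t)\le7\,\nu_Q(v-P,\eta-t)+6r^{-1}\sqrt{\varepsilon_n}.$$
This proves (2.3).

*Step 3: prescribing finitely many solutions.* Let $G=G_s[b]$ with $|b_\pm|\le\Lambda$, and put $L=\Lambda+1$. For $0<\varepsilon\le1$, let $G^\varepsilon$ be the graph of the law $(b_--\varepsilon,b_++\varepsilon)$. Fix points $(u_k,f_k)\in G$, $1\le k\le m$, with reactions $\zeta_k$. Fix also a finite union $\mathcal C$ of closed balls of $X_s$ that is disjoint from $G^\varepsilon$. For $\|e\|_{L^\infty}\le\varepsilon$ and $z\in H^1_0(\Omega)$, set
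$$I_{k,e}(j;z)=\int_\Omega\Big(\tfrac12|\nabla z|^2+j(x,u_k+z)-j(x,u_k)-(\zeta_k+e)z\Big)dx.$$
We construct a smooth $j$, with $|j|\le\varepsilon$ and $|\partial_yj|\le L$, such that

(i) every $I_{k,e}(j;\cdot)$ has a local minimizer $z$ with $\|\nabla z\|_{L^2}<\varepsilon$;

(ii) $G_s(j)\cap\mathcal C=\emptyset$.

We place a narrow well along the graph of each $u_k$, each well much narrower than the earlier ones. The earlier local minima then persist, by the principle used in [13].

Given $\delta>0$, start from $\beta_0=0$. For widths $\delta_k\in(0,\delta]$, define
$$\beta_k(x,y)=\begin{cases}\zeta_k(x)+\varepsilon\operatorname{sgn}(y-u_k(x)),&|y-u_k(x)|<\delta_k,\\ \beta_{k-1}(x,y),&\text{otherwise,}\end{cases}$$
and $a_k(x,y)=\int_{-\infty}^y\beta_k(x,\tau)\,d\tau$. Then $|\beta_k|\le L$ and $|a_k-a_{k-1}|\le4L\delta_k$.

Fix $q>2$ with $H^1_0\subset L^q$. The quantity
$$a_k(x,u_k+\tau)-a_k(x,u_k)-(\zeta_k+e)\tau$$
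is nonnegative for $|\tau|\le\delta_k$, and is always at least $-2L|\tau|$. So it is at least $-2L\delta_k^{1-q}|\tau|^q$. By Sobolev's inequality there is $\rho_k\in(0,\varepsilon)$, independent of $e$, with
$$I_{k,e}(a_k;z)\ge\rho_k^2/4\quad\text{whenever }\|\nabla z\|_{L^2}=\rho_k.$$
Choose the widths successively so small that $2|\Omega|\sup|a_m-a_k|\le\rho_k^2/8$ for every $k$. Then $I_{k,e}(a_m;\cdot)\ge\rho_k^2/8$ on these spheres.

Extend $a_m$ by zero for $x\notin\Omega$, and convolve it in $(x,y)$ with a standard nonnegative mollifier of radius $\sigma\le\delta$. Call the result $j^\delta$. As $\sigma\to0$, the convolutions converge to $a_m$ boundedly, and locally uniformly in $y$ for a.e. $x$. By Chebyshev's inequality, the functionals converge uniformly on bounded subsets of $H^1_0$, and uniformly in $e$. Fix $\sigma$ so small that $I_{k,e}(j^\delta;\cdot)>0$ on the spheres above.

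Each of these functionals vanishes at $0$ and is weakly lower semicontinuous. Its minimum over the closed ball of radius $\rho_k$ is therefore attained in the interior. This proves (i) for $j^\delta$. Moreover, $|j^\delta|\le4Lm\delta$ and $|\partial_yj^\delta|\le L$.

Suppose that (ii) fails along a sequence $\delta\to0$, and take $(v_\delta,g_\delta)\in G_s(j^\delta)\cap\mathcal C$. Along a subsequence these pairs converge weakly to some $(v,g)\in\mathcal C$, and $v_\delta\to v$ a.e. Let $x$ be a point of convergence that is a Lebesgue point of all $u_k$ and $\zeta_k$.

The number $\partial_yj^\delta(x,v_\delta(x))$ is an average of values $\beta_m(x',y')$ with $|x'-x|\le\sigma$ and $|y'-v_\delta(x)|\le\sigma$. Each such value is either $0$, or within $\varepsilon$ of some $\zeta_k(x')$ with $|y'-u_k(x')|<\delta$. Outside a proportion of the points $x'$ that tends to zero, $u_k(x')$ and $\zeta_k(x')$ are arbitrarily close to their values at $x$. Hence every cluster point of these averages belongs to
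$$\operatorname{conv}\big(\{0\}\cup\{\zeta_k(x):u_k(x)=v(x)\}\big)+[-\varepsilon,\varepsilon].$$
By (F2), $g+\Delta v$ lies a.e. in this interval. By (F1), the convex hull lies a.e. in $[b_-(x,J^sv),b_+(x,J^sv)]$. So $(v,g)\in G^\varepsilon\cap\mathcal C$, a contradiction. Thus $j=j^\delta$ works for small $\delta$.

*Step 4: sufficiency in* (b), *and* (c). Now let $G=G_s[b]$ be closed. Cover its complement by countably many open balls whose closures $C_i$ have positive distance from $G$. Truncating the reaction shows that every point of $G^\varepsilon$ is within $C\varepsilon$ of $G$. So each $C_i$ is disjoint from $G^{1/n}$ for large $n$.

Let $\mathcal H_n$ be the ball of radius $n$ in $C^{0,1/n}(\overline\Omega)$. Every Hölder function lies in $\mathcal H_n$ for all large $n$. The set
$$\{(u,f)\in G:\ u\in H^1_0,\ f\in\mathcal H_n\}$$
is relatively compact in $H^1_0\times L^\infty$, by the Arzelà–Ascoli theorem and the uniform bound on $\Delta u$. Choose a finite $1/n$-net in it.

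Apply Step 3 with $\varepsilon=1/n$ to this net together with the first $n$ points of a fixed dense sequence in $G$. Take for $\mathcal C$ the union of those $C_i$, $i\le n$, that miss $G^{1/n}$. We obtain a smooth vanishing sequence $(j_n)$.

By (ii), all cluster points of the graphs lie in $G$. A local minimizer $z$ from (i) satisfies $(u_k+z,f_k+e)\in G_s(j_n)$. Taking $e=0$, we see that every point of the dense sequence, and hence of $G$, is a limit of points of $G_s(j_n)$. This proves (b).

Finally, let $(u,f)$ be as in (c). For large $n$, take a point $(u_k,f_k)$ of the net within $1/n$ of it, and put $e=f-f_k$. Then
$$I_{k,e}(j_n;z)=E_n^f(u_k+z)-E_n^f(u_k),$$
so (i) gives (c). □

**Remark 2.3.** Suppose that equi-Lipschitz superpotentials $j_n$ converge uniformly to $j$, with $j(x,\cdot)\in C^1$. The map $(u,f)\mapsto(u,f-\partial_yj(\cdot,u))$ is a homeomorphism of $X_s$ taking $G_s(j_n)$ onto $G_s(j_n-j)$. So (b) also describes these limits, with $\partial_yj(x,u)$ added to both bounds.

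## 3. Applications

We call a law *semicontinuous* if $b_+(x,\cdot)$ and $-b_-(x,\cdot)$ are upper semicontinuous for a.e. $x$.

### 3.1. Parametric hemivariational inequalities without condition (C)

Let $A:H^1(\Omega)\to H^1(\Omega)^*$ be bounded, continuous and of type $(S_+)$. The last property means that $u_n\rightharpoonup u$ and $\limsup\langle Au_n,u_n-u\rangle\le0$ imply $u_n\to u$. The Leray–Lions operators of [4, Subsection 3.2] have these properties (see [16, Chapter 1]). Let $A_n\to A$ uniformly on bounded sets.

Let $\varphi_n,\varphi:H^1(\Omega)\to\mathbb R\cup\{\infty\}$, with $\varphi\not\equiv\infty$, satisfy the Mosco conditions of [4]. That is, $\liminf\varphi_n(v_n)\ge\varphi(v)$ whenever $v_n\rightharpoonup v$, and each $v$ has a recovery sequence $v_n\to v$ with $\limsup\varphi_n(v_n)\le\varphi(v)$. Consider
$$\langle A_nu_n,v-u_n\rangle+\int_\Omega j_n^0(x,u_n;v-u_n)\,dx+\varphi_n(v)\ge\varphi_n(u_n),\quad\text{for all }v\in H^1(\Omega).\tag{3.1}$$

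**Corollary 3.1.** *Let $(j_n)$ be vanishing, and pass to a subsequence with $G_1(j_n)\to G_1[b]$. Put $l(x;p,z)=\max\{b_-(x,p)z,\,b_+(x,p)z\}$.*

(a) *If $u_n$ solves* (3.1) *and $u_n\rightharpoonup u$, then $u_n\to u$ and*
$$\langle Au,v-u\rangle+\int_\Omega l(x;u,\nabla u,v-u)\,dx+\varphi(v)\ge\varphi(u),\quad\text{for all }v\in H^1(\Omega).\tag{3.2}$$

(b) *If $\varphi_n=\varphi=0$, every solution of* (3.2) *is a limit of solutions of* (3.1) *with $A_n=A-e_n$, for some $e_n\to0$ in $H^1(\Omega)^*$.*

(c) *Every semicontinuous law of order $1$ arises in this way.*

*Proof.* (a) Testing (3.1) with a recovery sequence for a point where $\varphi$ is finite shows that $\varphi(u)<\infty$. Next test with a recovery sequence for $u$. The integral tends to zero by Rellich's theorem, so $\limsup\langle Au_n,u_n-u\rangle\le0$. Hence $u_n\to u$.

Now let $v_n\to v$ be any recovery sequence. Choose $\zeta_n\in\partial j_n(\cdot,u_n)$ with
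$$j_n^0(x,u_n;v_n-u_n)=\zeta_n(v_n-u_n).$$
Along a subsequence, $\zeta_n$ converges weakly* to some $\zeta$. By (F2), $(u,\zeta-\Delta u)\in G_1[b]$. Thus $\zeta(v-u)\le l(x;u,\nabla u,v-u)$, and (3.2) follows on passing to the limit.

(b) As for (1.1), inequality (3.2) says that $-Au$ is a function $\zeta$ with $(u,\zeta-\Delta u)\in G_1[b]$. So there are $u_n\to u$ and $\zeta_n\in\partial j_n(\cdot,u_n)$ converging weakly* to $\zeta$. Take $e_n=Au_n+\zeta_n$, which tends to zero by Rellich's theorem.

(c) A convergent sequence in $G_1[b]$ has a subsequence along which $J^1u_n\to J^1u$ a.e. By (F2) and semicontinuity, $G_1[b]$ is closed. Apply Theorem 2.2. □

**Remark 3.2.** The gradient cannot in general be removed from (3.2). Take $b_\pm=\pm\min\{1,|\nabla u|\}$, and suppose that a law $c$ of order $0$ has the same graph. The functions $u=y$, $y\in\mathbb R$, and Fubini's theorem give $c_+=0$ a.e. in $\Omega\times\mathbb R$. The functions $u=y+x_1$ give $c_+=1$ a.e.

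### 3.2. Limit problems of second order

Write a jet of order $2$ as $(y,\xi,M)$, and put $F_\pm=b_\pm-\operatorname{tr}M$. The limit problem then reads
$$F_-(x,u,\nabla u,D^2u)\le f\le F_+(x,u,\nabla u,D^2u).$$
We call $b$ *elliptic* if $F_\pm$ are degenerate elliptic, that is, nonincreasing in $M$. Equivalently,
$$b_\pm(x,y,\xi,M+S)\le b_\pm(x,y,\xi,M)+\operatorname{tr}S\quad\text{for all }S\ge0.\tag{3.3}$$

**Corollary 3.3.** *If $b$ is a semicontinuous elliptic law of order $2$, then $G_2[b]$ is the limit of $G_2(j_n)$ for a vanishing sequence. Conversely, if $b_\pm$ are continuous and $G_2[b]$ is such a limit, then $b$ is elliptic.*

*Proof.* By Theorem 2.2, we only have to decide when $G_2[b]$ is closed.

Let $b$ be semicontinuous and elliptic, and let $(u_n,f_n)\in G_2[b]$ converge to $(u,f)$. The reactions $\zeta_n$ converge weakly* to $\zeta$. Let $z_n$ be the Newtonian potential with $\Delta z_n=(\zeta_n-\zeta)1_\Omega$. Then $z_n\to0$ uniformly in $\Omega$, and $z_n\in W^{2,q}(\Omega)$ for all finite $q$. Since $\Delta(u_n-u-z_n)=f-f_n$, we have $u_n-u-z_n\to0$ in $H^2_{\rm loc}$. Along a subsequence,
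$$f_n\to f,\qquad J^1u_n\to J^1u,\qquad D^2u_n-D^2z_n\to D^2u\quad\text{a.e.}$$

As in the stability theory of viscosity solutions, we use the Aleksandrov–Bakelman–Pucci estimate (see [6]). For $w\in W^{2,N}(B_r)\cap C(\overline{B_r})$, it gives
$$\sup_{B_r}w\le\sup_{\partial B_r}w^++Cr\|\Delta w\|_{L^N(B_r\cap\{D^2w\le0\})}.$$
Fix $\gamma>0$ and a ball $B_r(x_0)\Subset\Omega$, and take $w=z_n+\frac\gamma2(r^2-|x-x_0|^2)$. Since $\Delta z_n$ is uniformly bounded, for large $n$ we obtain
$$|B_r(x_0)\cap\{D^2z_n\le\gamma I\}|\ge c\,r^N,$$
with $c>0$ independent of the ball. By Lebesgue's density theorem, $\bigcup_{n\ge m}\{D^2z_n\le\gamma I\}$ has full measure for every $m$.

Hence, at almost every $x$, we have $D^2u_n\le D^2u+2\gamma I$ for infinitely many $n$. For these $n$,
$$F_-(x,u_n,\nabla u_n,D^2u+2\gamma I)\le F_-(x,J^2u_n)\le f_n.$$
Let $n\to\infty$, and then $\gamma\to0$ along a sequence. Lower semicontinuity gives $F_-(x,J^2u)\le f$. The same argument with $-z_n$ gives $f\le F_+(x,J^2u)$. So the graph is closed.

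Now let $b_\pm$ be continuous, and suppose that (3.3) fails. By the symmetry $(u,f)\mapsto(-u,-f)$, we may assume that it fails for $b_+$. By the spectral decomposition of $S$, we may assume that $S=a\,e\otimes e$ with $a>0$ and $|e|=1$. Choose $t$ with
$$b_+(x_0,y,\xi,M+S)>t>b_+(x_0,y,\xi,M)+a.$$
In particular $t>a$. Let $u$ be the quadratic polynomial with jet $(y,\xi,M)$ at $x_0$. On a small closed ball $\overline B\subset\Omega$ about $x_0$,
$$b_+(x,J^1u,M+S)>t,\qquad b_+(x,J^2u)<t-a.$$

We use a simple laminate. Let $\phi\in C^{1,1}(\mathbb R)$ be periodic with $\phi''\in\{a,a-t\}$ a.e. Let $B_n$ be the set of points of $B$ at distance more than $n^{-1/2}$ from $\partial B$. Take $\chi_n\in C_c^\infty(B)$ equal to $1$ on $B_n$, with $|D^k\chi_n|\le Cn^{k/2}$ for $k\le2$. Put
$$u_n=u+n^{-2}\chi_n\,\phi(n\,x\cdot e),\qquad\zeta_n=\big(t-a+\phi''(n\,x\cdot e)\big)1_{B_n}.$$
Then $u_n\to u$ in $C^1$. The function $\zeta_n$ takes only the values $0$ and $t$, the latter only where $D^2u_n=M+S$. So $(u_n,\zeta_n-\Delta u_n)\in G_2[b]$ for large $n$.

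The loads are uniformly bounded, and they equal $(t-a)1_B-\Delta u$ outside $B\setminus B_n$. They therefore converge in $L^2$. The limit pair has reaction $t-a>b_+(x,J^2u)$ on $B$, so the graph is not closed. □

**Remark 3.4.** For $S\ge0$ we have $|S|\le\operatorname{tr}S$, with equality in rank one. Hence $b_\pm=\pm\min\{1,\lambda|M|\}$ satisfies (3.3) for $\lambda\le1$, and violates it at $M=0$ for $\lambda>1$. This proves the assertion about (1.2). For $\lambda>0$, no law of order $1$ has the same graph: argue as in Remark 3.2, comparing affine functions $\ell$ with the functions $\ell+|x|^2$.

### 3.3. Parametric minimum problems

The limits above are also visible when the load is kept fixed. Let $S_n(f)$ be the set of solutions of $(\mathrm{HVI})_n$ in $H^1_0(\Omega)$, and let $M_n(f)\subset S_n(f)$ be the set of local minimizers of $E_n^f$.

**Corollary 3.5.** *Let $s\in\{1,2\}$ and let $G_s[b]$ be closed. There is a smooth vanishing sequence such that, for every $f$ Hölder continuous on $\overline\Omega$, both $S_n(f)$ and $M_n(f)$ converge in the Hausdorff distance of $H^1_0(\Omega)$ to*
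$$S(f)=\{u\in H^1_0(\Omega):(u,f)\in G_s[b]\}.$$

*Proof.* Take the sequence of Theorem 2.2(c). All these sets lie in one compact set $\{u\in H^1_0:|\Delta u|\le C\}$. Cluster points of $S_n(f)$ belong to $S(f)$, and each point of $S(f)$ is a limit of points of $M_n(f)$. □

Thus, for $\lambda\le1$, the Dirichlet solutions of (1.2) are exactly the limits of the local minimizers of one sequence of smooth semilinear energies. The global minimizers of the same energies converge to the solution of the Poisson equation.

### 3.4. Reactions of bounded variation

Derivatives can be needed in the limit law only if the total variation of $\partial j_n$ is unbounded.

**Corollary 3.6.** *Let $(j_n)$ be vanishing, with $G_s(j_n)\to G$. Suppose there is $V<\infty$ such that $\sum_i|t_i-t_{i-1}|\le V$ for all $n$, almost all $x$, all $y_0<\dots<y_m$ and all $t_i\in\partial j_n(x,y_i)$. Then $G$ is the graph of a semicontinuous law of order $0$.*

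*Proof.* Write $G=G_s[b]$. Take a dense sequence $(u_k,f_k)$ in $G$, and put $\eta_k=b_+(\cdot,J^su_k)$, using Borel representatives. For $\delta>0$, the pairs $(u_k,\eta_k-\Delta u_k)$ and $(u_k+\delta,-\Delta u_k)$ belong to $G$. Approximate them by points of $G_s(j_n)$, with first components $u_{k,n},u'_{k,n}$ and reactions $\eta_{k,n},\eta'_{k,n}$.

Fix a finite set of indices $k$, and pass to a subsequence along which the first components converge a.e. Where the values $u_k(x)$ are more than $\delta$ apart, the intervals $[u_{k,n}(x),u'_{k,n}(x)]$ are eventually disjoint. There we eventually have $\sum_k(\eta_{k,n}-\eta'_{k,n})\le V$. By (F2), and letting $\delta\to0$, we get $\sum_k\eta_k\le V$ at almost every point where these values $u_k(x)$ are distinct.

Define
$$c_+(x,y)=\sup\big(\{0\}\cup\{\eta_k(x):u_k(x)=y\}\big).$$
Then $\sum_yc_+(x,y)\le V$ for a.e. $x$. So $c_+(x,\cdot)$ exceeds each positive number at only finitely many points, and is upper semicontinuous. Define $c_-$ in the same way from $b_-$, with an infimum.

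The graph $G_s[c]$ is closed by (F2), and it is contained in $G$ by (F1). It contains the dense sequence, so it equals $G$. □

## 4. Concluding remarks

For vanishing superpotentials, condition (C) can be dropped from the hemivariational term in [4, Corollary 3.3], provided one passes to a subsequence and allows $l$ to depend on $\nabla u$. Theorem 2.2 shows that the resulting class of limit problems cannot be reduced. Under the hypothesis of Corollary 3.6, the limit term has the form required in [4].

Some restrictions remain. The results of second order concern the Laplacian only. For equi-Lipschitz sequences not covered by Remark 2.3, we have proved the representation (2.1), but have not characterized the sets $K$ that occur.

Finally, continuity cannot simply be omitted from the converse in Corollary 3.3. Let $b_-=0$, and let $b_+$ be the indicator of $\{y=0,\ M=I\}$. This law violates (3.3), but by (F1) it has the same graph as the zero law.
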